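\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathbf{M}_{\alpha}}
\newcommand{\Ex}{\operatorname{Ex}}
\newcommand{\Cp}{\operatorname{Cap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{The Price Of Exchange In A Transport System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A transport system can have an exchange value only if it delivers several allocations of goods with exactly the same load on every edge. This paper asks what such a system costs, compared with a network that merely has enough capacity for each allocation. For the ramified cost $\M$ in $\R^m$, $0\le\alpha<1$, the ratio is at most a constant depending on $m$ and $\alpha$, whatever the number of goods, consumers and allocations, provided that a good may reach a consumer by more than one route. If routes must be unique, the worst ratio for $n$ equal indivisible goods has exact order $n^\alpha$. The main step shows that every network can be replaced by a tree that carries the same traffic at $C_m(1-\alpha)^{-2m-2}$ times the cost. Tree embeddings give only a factor logarithmic in the size of the network.
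\end{abstract}
\maketitle

\section{Introduction}

Shipping goods together is cheaper than shipping them apart. Ramified optimal transportation (e.g. \cite{Gilbert}, \cite{Xia}, \cite{BCM}) models this by charging $w^\alpha$ per unit length for a load $w$, where $0\le\alpha<1$. Xia and Xu \cite{XX} observed that goods which travel together can also be swapped on the way, so that one system may deliver several allocations with the same load on every edge. They called the largest welfare gain available in this way the \emph{exchange value} of the system. A single hub maximizes this value but may be expensive, and they proposed to weigh cost against exchange value. The present paper takes up the question on which this trade-off depends: \emph{how much does it cost to build a given set of exchanges into a transport system?}

To see the issue, place $n$ consumers evenly around a circle. Each lives next to the source from which she has ordered a parcel of mass $1/n$, but prefers the parcel of her clockwise neighbor. A ring road with capacity of order $1/n$ can deliver either allocation, and it costs about $n^{-\alpha}$. It is not a system in the above sense, because it is mostly idle under one allocation and busy under the other. A hub is such a system, but its cost is of order one. Here there is a cheap remedy. Break the ring, and run one lane in each direction along the remaining arc. Under the original allocation one parcel makes a round trip, which keeps both lanes as busy as they are under the exchange.

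We show that a cheap remedy always exists. For a family $\Pi$ of transport plans, let $\Cp(\Pi)$ be the least cost of a network with enough capacity for each plan. Let $\Ex(\Pi)$ be the least cost of a transport path without directed cycles that delivers all of them with the same loads. Then (Theorem \ref{main})
\[
\Cp(\Pi)\le \Ex(\Pi)\le 2C_m(1-\alpha)^{-2m-2}\,\Cp(\Pi).
\]
This requires dropping a standing assumption of \cite{XX}, that at most one route joins each source to each consumer. Under that assumption the ratio is unbounded for $\alpha>0$, even with two goods and two consumers. For $n$ equal indivisible goods its worst case has exact order $n^\alpha$ (Theorem \ref{single}).

For economics, the result says that making an exchange free of charge costs about as much as shipping the old and the new allocation separately. For transport theory, its main ingredient is Theorem \ref{tree}: when $\alpha<1$, the cycles of a Euclidean network save at most a constant factor. This applies to Gilbert's problem \cite{Gilbert}, in which it is prescribed who goes where, and to its robust version, in which one network must serve many traffic matrices.

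The best earlier general bound that we know for replacing a network by a tree is logarithmic in its size. It comes from probabilistic tree embeddings (\cite{AA}, \cite{FRT}; see \cite{Haj} for spanning trees). For linear costs a logarithm is necessary, already for the planar grid \cite{AKPW}. In general graphs it also separates fixed routing from routing adapted to the demand \cite{GOS}. Trees are known to be optimal for the symmetric hose family of demands with concave costs \cite{FOST}. None of these works requires equal loads under different demands.

Several of our tools are borrowed. Organizing cubes around nearly straight curves is the idea of the corona decompositions of David and Semmes \cite{DS}. Building trees around geodesics with discounted edges is used in \cite{AN} and \cite{Haj}. Averaging over translated grids goes back at least to \cite{FF}; see also \cite{Arora}. Routing up and down a tree of hubs is the hierarchical hubbing of \cite{OS}. What removes the logarithm is a dichotomy: in a typical cube, either one nearly straight curve accounts for a fixed share of the cost, or the cost can be lowered by bundling edges.

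Section 2 sets up the model. Section 3 proves the theorem on trees. Section 4 turns trees into transport paths, applies the result to the design problem of \cite{XX}, and treats unique routes. The main notations are:

\begin{itemize}
\item $\mathcal K(G)$: the plans compatible with a transport path $G$, see Definition \ref{compatible}.
\item $\mathcal V(G)$: the exchange value of $G$, see (\ref{value}).
\item $\Cp(\Pi)$, $\Ex(\Pi)$, $\Ex^1(\Pi)$: the three costs of a family of plans, see Definition \ref{costs}.
\item $\tau(N)$: the least cost of a tree replacing a network $N$, see (\ref{tau}).
\item $C$: a constant depending only on the dimension $m$, which may change from line to line.
\end{itemize}

\section{Exchange Value and Transport Capacity}

All graphs are finite, and every vertex has a position in $\R^m$. We use the same letter for a vertex and its position, and write $|e|$ for the distance between the ends of an edge $e$. Goods pass from one edge to another only at a common vertex. Different vertices may share a position. This is only a convenience, since separating them slightly changes costs arbitrarily little and does not affect compatibility. Throughout, $0\le\alpha<1$ and $0^\alpha=0$.

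\subsection{Transport Paths and Exchange Value}

Let $X\subset\R^m$ be compact and convex. The sources $x_1,\dots,x_k$ and the consumers $y_1,\dots,y_\ell$ are distinct points of $X$, and $\mathbf a=\sum_i a_i\delta_{x_i}$ and $\mathbf b=\sum_j b_j\delta_{y_j}$ are probability measures. The set $Plan(\mathbf a,\mathbf b)$ consists of the nonnegative matrices $q=(q_{ij})$ with row sums $a_i$ and column sums $b_j$. We also regard $q$ as a measure on the pairs $(x_i,y_j)$.

A \emph{transport path} \cite{Xia} is a directed graph $G$ with positive weights $w(e)$ and with vertices in $X$, including the sources and consumers. Its net outflow is $a_i$ at $x_i$, $-b_j$ at $y_j$, and zero elsewhere. Its cost is
\[
\M(G)=\sum_e w(e)^\alpha|e|.
\]
A \emph{route} is a simple directed path from a source to a consumer. We call $G$ \emph{acyclic} if it has no directed cycle, and \emph{single-route} if for each pair $(i,j)$ there is at most one route $g_{ij}$ from $x_i$ to $y_j$.

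\begin{definition}\label{compatible}
A plan $q$ is \emph{compatible} with $G$ if there are masses $\lambda(g)\ge0$ on the routes of $G$ such that
\begin{equation}\label{routes}
\sum_{g\text{ from }x_i\text{ to }y_j}\lambda(g)=q_{ij}\quad\text{for all }i,j,
\qquad \sum_{g\ni e}\lambda(g)=w(e)\quad\text{for all }e.
\end{equation}
The set of these plans is $\mathcal K(G)$.
\end{definition}

For single-route paths this is the definition used in \cite{XX}. For more general paths, compare \cite{XS}.

Consumer $j$ has a continuous, concave, increasing utility $u_j$, a positive price vector $p_j$ and a given wealth. Her column $\bar q_j$ of the initial plan $\bar q\in Plan(\mathbf a,\mathbf b)$ maximizes her utility within her budget. Put
\[
S(q)=\sum_j\min\{p_j\cdot z: z\in\R^k_+,\ u_j(z)\ge u_j(q_j)\},
\]
and let $\mathcal U$ be the set of plans with $u_j(q_j)\ge u_j(\bar q_j)$ for all $j$. Following \cite{XX}, the exchange value of a path $G$ compatible with $\bar q$ is
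\begin{equation}\label{value}
\mathcal V(G)=\sup_{q\in\mathcal K(G)\cap\,\mathcal U}S(q)-S(\bar q).
\end{equation}

\subsection{Networks and Trees}

A \emph{network} $N$ is an undirected graph, possibly with parallel edges, with capacities $c(e)>0$. Its cost is $\M(N)=\sum_e c(e)^\alpha|e|$. It \emph{carries} a plan $q$ if its vertices include the sources and consumers and (\ref{routes}) can be solved with undirected paths and with ``$\le c(e)$'' in place of ``$=w(e)$''.

\begin{definition}\label{costs}
For a nonempty family $\Pi\subseteq Plan(\mathbf a,\mathbf b)$, let
\begin{align*}
\Cp(\Pi)&=\inf\{\M(N): N\text{ carries each }q\in\Pi\},\\
\Ex(\Pi)&=\inf\{\M(G): G\text{ is acyclic and }\Pi\subseteq\mathcal K(G)\},\\
\Ex^1(\Pi)&=\inf\{\M(G): G\text{ is single-route and }\Pi\subseteq\mathcal K(G)\}.
\end{align*}
The ratio $\Ex(\Pi)/\Cp(\Pi)$ is the \emph{price of exchange} of $\Pi$.
\end{definition}

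Forgetting orientations shows that $\Ex(\Pi)$ and $\Ex^1(\Pi)$ are at least $\Cp(\Pi)$.

Let $T$ be a tree whose vertices include those of a network $N$, and let $d_T$ denote length along $T$. An edge $f$ of $T$ \emph{separates} two vertices if it lies on the tree path between them. Its \emph{load} $c_T(f)$ is the total capacity of the edges of $N$ whose ends it separates. Define
\begin{equation}\label{tau}
\M(T;N)=\sum_f c_T(f)^\alpha|f|,\qquad \tau(N)=\inf_T\M(T;N).
\end{equation}
A path in $N$ between vertices separated by $f$ contains an edge whose ends are separated by $f$. Hence $T$, with capacities $c_T$, carries all traffic that $N$ carries.

We record two elementary facts. First, since $t\mapsto t^\alpha$ is subadditive,
\begin{equation}\label{subadd}
c_T(f)^\alpha\le\sum_{f\text{ separates the ends of }e}c(e)^\alpha,
\qquad\text{so}\qquad
\M(T;N)\le\sum_{e=uv}c(e)^\alpha d_T(u,v).
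\end{equation}
Second, $\tau(N)$ is unchanged if isolated vertices are deleted, or if parallel edges are merged and their capacities added. It does not decrease if an edge is replaced by a path of the same capacity through new vertices.

\section{The Cost Of Removing Cycles}

\begin{theorem}\label{tree}
There is a constant $C_m$ such that, for every $\alpha\in[0,1)$ and every network $N$ in $\R^m$,
\[
\tau(N)\le C_m(1-\alpha)^{-2m-2}\,\M(N).
\]
\end{theorem}

Until the end of the proof, $|\cdot|$ and all lengths and distances refer to the maximum norm. This affects only $C_m$. We write $\|\cdot\|_1$ for the $\ell^1$ norm.

\subsection{Lattice Networks and Flat Sets}

A \emph{lattice network} has its vertices in $\mathbb Z^m$, and the ends of each edge differ by a standard basis vector. We always discard isolated vertices. Put
\[
\omega(e)=c(e)^\alpha,\qquad \mu(v)=\sum_{e\ni v}\omega(e)>0,
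\]
so that $\M(N)=\sum_e\omega(e)$. We regard $\mu$ as a measure on the vertices, and also on $\R^m$.

Fix the following constants. Let
\[
\theta=1-2^{\alpha-1}\in\Big[\frac{1-\alpha}{2},\frac12\Big],\qquad D=4\cdot3^m,\qquad \eta=\frac{\theta}{2m},
\]
let $A$ be the least power of two with $A\ge3200mD/\theta$, and let
\[
\varepsilon=\frac{1}{32m\,9^mA^{m-1}},\qquad \gamma=\frac{\varepsilon}{4A},\qquad L=\frac{8DA}{\varepsilon\eta}.
\]
Then
\begin{equation}\label{constants}
A\le\gamma^{-1},\qquad L\gamma^{-1}\le C\theta^{-2m-1}.
\end{equation}

Dyadic cubes are half-open and have sides $2^h$, $h\in\mathbb Z$. For such a cube $Q$, we write $s(Q)$ for its side, $\widehat Q$ for its parent, and $3Q$ for the concentric open cube of side $3s(Q)$.

\begin{definition}
A set $Z$ of vertices is \emph{flat} if there is a tree with vertex set $Z$ in which any $u,v$ are at distance at most $L(|u-v|+1)$. The edges of this tree need not belong to $N$. A dyadic cube $Q$ is \emph{doubling} if $\mu(Q)>0$ and $\mu(3Q)\le D\mu(Q)$. It is \emph{diffuse} if it is doubling and no flat set $Z$ in $3Q$ has $\mu(Z)\ge\gamma\mu(Q)$.
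\end{definition}

If $s(Q)\le L/2$, a star shows that the vertices in $Q$ form a flat set. Thus every diffuse cube has side greater than $L/2\ge2A$.

\subsection{Flat Sets and Trees}

We first show that a cheap tree exists when no smaller cube is diffuse.

\begin{lemma}\label{stretch}
Let $Q$ be a dyadic cube of side $R\ge1$, and suppose that no dyadic cube of smaller side is diffuse. Let $U$ be the set of vertices within distance $R/2$ of $Q$, and assume $U\ne\emptyset$. Then there is a tree $T$, whose vertices include $U$, such that $d_T(u,v)\le28LR$ for $u,v\in U$ and
\[
\sum_{e=uv,\ u,v\in U}\omega(e)\,d_T(u,v)\le CL\gamma^{-1}\mu(3Q).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: exhausting the vertices by flat sets.} We construct closed sets $F_0\subseteq F_1\subseteq\cdots$, starting with $F_0=\R^m\setminus3Q$. Given $F_j$, let $\rho_j=\dist(\cdot,F_j)$, and let $\mathcal W_j$ be the family of maximal dyadic cubes $P$ with $\dist(P,F_j)\ge4s(P)$. These cubes partition the complement $F_j^c$ and have sides less than $R$. By maximality $\dist(\widehat P,F_j)<8s(P)$, so
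\begin{equation}\label{whitney}
3s(P)\le\rho_j(x)\le11s(P)\qquad\text{for }x\in3P,\ P\in\mathcal W_j.
\end{equation}
Hence the cubes $3P$ lie in $F_j^c$, and no point is in more than $2\cdot3^m=D/2$ of them. The cubes of $\mathcal W_j$ that are not doubling therefore have total measure at most $D^{-1}\sum_P\mu(3P)\le\mu(F_j^c)/2$.

For each doubling $P\in\mathcal W_j$, the hypothesis gives a flat set $Z_P$ in $3P$ with $\mu(Z_P)\ge\gamma\mu(P)$. These finitely many sets form \emph{generation $j$}. Adding their positions to $F_j$ gives $F_{j+1}$, and
\[
\mu(F_{j+1}\setminus F_j)\ge\frac2D\sum_P\mu(Z_P)\ge\frac\gamma D\,\mu(F_j^c).
\]
Thus $\mu(F_j^c)\le(1-\gamma/D)^j\mu(3Q)$, and finitely many generations cover the positions of all vertices in $3Q$. For $v\in U$, let $n(v)\ge1$ be the number of $j$ with $v\notin F_j$. Then
\begin{equation}\label{generations}
\sum_{v\in U}\mu(v)n(v)\le D\gamma^{-1}\mu(3Q).
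\end{equation}

\emph{Step 2: counting scales.} Fix $v_0\in U$, put $Z_0=\{v_0\}$, and list the chosen flat sets as $Z_1,Z_2,\dots$ in order of generation. For $v\in U$, let
\[
r_i(v)=\dist(v,Z_0\cup\dots\cup Z_i),\qquad
J(v)=\{s\in2^{\mathbb Z}: s<r_i(v)\le4s\text{ for some }i\}.
\]
We claim that
\begin{equation}\label{scales}
\#J(v)\le Cn(v).
\end{equation}
Each positive value $r_i(v)$ contributes two elements to $J(v)$. Consider the indices $i$ of generation $j$, and put $\rho=\rho_j(v)$. Since $|v-v_0|\le2R\le4\rho_0(v)$, we have $r_i(v)\le4\rho$. In particular these indices contribute nothing if $j\ge n(v)$.

Let $j<n(v)$. The values in $[\rho/2,4\rho]$ contribute boundedly many elements. Sets of earlier generations lie in $F_j$, so a smaller value is either $|v-v_0|$ or the distance from $v$ to some $Z_P$ with $P\in\mathcal W_j$. In the latter case $3P$ contains a point within $\rho/2$ of $v$, and (\ref{whitney}) gives $\rho/22\le s(P)\le\rho/2$. There are at most $C$ such cubes. This proves (\ref{scales}).

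\emph{Step 3: the tree.} Translate the dyadic grid by a uniformly random vector in $[0,2R)^m$. From now on, a cube is a translated cube of side $1,2,4,\dots,2R$ that meets $U$. The \emph{label} of a cube $P$ is the least $i$ with $\dist(P,Z_i)\le s(P)$. It exists by Step 1, and it is at least the label of $\widehat P$. Cubes of side $2R$ have label $0$. Call a smaller cube a \emph{top} if its label exceeds that of its parent.

All cubes of side $2R$ use one common copy of $Z_0$. Each top with label $i$ uses its own new copy of the tree that makes $Z_i$ flat. Every other cube uses the same copy as its parent. In the copy used by $P$, choose a vertex $p(P)$ within distance $s(P)$ of $P$. Join $p(P)$ to $p(\widehat P)$ whenever $P$ is a top, and join each $v\in U$ to $p(P)$, where $P$ is the unit cube containing $v$. Each new copy is attached by one edge to an earlier copy, so the result is a tree $T$.

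If $v\in P$, then $|v-p(P)|\le2s(P)$. Hence $|p(P)-p(\widehat P)|\le6s(P)$, and $d_T(p(P),p(\widehat P))\le7Ls(P)$ whether or not $P$ is a top. Summing over sides gives
\begin{equation}\label{radius}
d_T(v,p(P))\le7Ls(P)\qquad\text{for }v\in U\cap P.
\end{equation}
Taking $s(P)=2R$ proves the first assertion.

\emph{Step 4: the stretch of an edge.} Let $uv$ be an edge with $u,v\in U$, and let $P_s(u)$, $P_s(v)$ be the cubes of side $s$ containing its ends. Let $s^*$ be the largest $s$ for which these cubes are different and at least one is a top. Put $s^*=1/2$ if there is no such $s$. By downward induction from $s=2R$, the two cubes use the same copy for every $s\ge2s^*$. For $s=2s^*$, flatness and (\ref{radius}) give
\[
d_T(u,v)\le14Ls+L(4s+2)\le40Ls^*.
\]
If $P_s(v)$ is a top and its parent has label $i$, then $s<r_i(v)\le4s$, so $s\in J(v)$. The sets $J(u)$ and $J(v)$ do not depend on the translation, and $P_s(u)\ne P_s(v)$ has probability $1/s$. Therefore
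\[
\mathbb E\,s^*\le\tfrac12+\#J(u)+\#J(v).
\]
Multiply by $\omega(uv)$, sum over the edges, and use (\ref{scales}) and (\ref{generations}). The second assertion then holds in expectation, and so it holds for some translation.
\end{proof}

\subsection{Diffuse Cubes and Economies of Scale}

In this subsection $Q$ is a diffuse cube of side $R$. Put $\mu_0=\mu(Q)$ and $r=R/A$. Since $R$ and $A$ are powers of two and $R>2A$, the number $r$ is an integer greater than $2$. Let $W$ be the set of vertices in $3Q$. An edge with both ends in $W$ is \emph{heavy} if $\omega(e)\ge\varepsilon\mu_0/R$. As $Q$ is doubling, there are at most $DR/\varepsilon$ heavy edges. The next lemma shrinks all of them to points, while hardly stretching the other edges.

\begin{lemma}\label{collapse}
There is a map $\varphi:W\to\R^m$ such that
\begin{enumerate}
\item $|\varphi(v)-v|\le r$ for all $v\in W$;
\item $\varphi(u)=\varphi(v)$ for every heavy edge $uv$;
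\item $\|\varphi(u)-\varphi(v)\|_1\le1+\theta/2$ for every edge $uv$ with ends in $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a coordinate $i$ and consider the norm $\nu(z)=|z_i|+\eta|z|$, which satisfies $\eta|z|\le\nu(z)\le2|z|$. For $t\in[0,1]$, give the step $uv$ of the complete graph on $W$ the cost $t\nu(u-v)$ if a heavy edge joins $u$ and $v$, and the cost $\nu(u-v)$ otherwise. Let $d_t(u,v)$ be the least cost of a path from $u$ to $v$. Take $t=\varepsilon/(4DA)$. A simple path has at most $DR/\varepsilon$ heavy steps, each of $\nu$-length at most $2$. Hence $d_t\le d_0+r/2$.

We claim that
\begin{equation}\label{dzero}
\nu(u-v)\le d_0(u,v)+r\qquad\text{for all }u,v\in W.
\end{equation}
Suppose this fails for $u,v$, and let $Z$ be the vertex set of a simple $d_t$-shortest path between them. Its steps that are not heavy have total $\nu$-length at most $d_0(u,v)+r/2$. Its heavy steps thus have total $\nu$-length greater than $r/2$, so there are more than $r/4$ of them. This gives
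\[
\mu(Z)\ge\frac r4\cdot\frac{\varepsilon\mu_0}{R}=\gamma\mu_0.
\]
The subpath between any $u',v'\in Z$ is also shortest, so its cost is at most $2|u'-v'|$. Its cost is at least $t\eta$ times its length. Since $2/(t\eta)=L$, the set $Z$ is flat. This contradicts the assumption that $Q$ is diffuse, and proves (\ref{dzero}).

Now put $\varphi_i(v)=\min_{u\in W}\{u_i+d_0(u,v)\}$. By (\ref{dzero}), $v_i-r\le\varphi_i(v)\le v_i$. Moreover $|\varphi_i(u)-\varphi_i(v)|\le d_0(u,v)$. This bound is zero on a heavy edge and at most $|u_i-v_i|+\eta$ on any edge. Doing this for each $i$ proves the lemma, because $m\eta=\theta/2$.
\end{proof}

\begin{lemma}\label{bundle}
Suppose that $Q$ has the smallest side among the diffuse cubes. Then there is a lattice network $N'$, whose capacities are sums of capacities of $N$, such that
\[
\M(N')\le\M(N)-\frac{\theta\mu_0}{8}\qquad\text{and}\qquad\tau(N)\le\tau(N')+CL\gamma^{-1}\mu_0.
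\]
\end{lemma}

\begin{proof}
\emph{Step 1: the new network.} Let $I_j$ be the set of vertices within distance $5jr$ of $Q$. For some $j$ with $0\le j<\lfloor A/10\rfloor$, the set $\Sigma=I_{j+1}\setminus I_j$ satisfies
\begin{equation}\label{shell}
\mu(\Sigma)\le20D\mu_0/A.
\end{equation}
The vertices of $I_{j+1}$ are within $R/2$ of $Q$, and their neighbors lie in $W$. Call an edge \emph{inner} if it has an end in $I_j$. Call it \emph{marginal} if it is not inner and has an end in $\Sigma$. The sum $\Phi$ of $\omega(e)$ over the inner edges satisfies $\mu_0/2\le\Phi\le D\mu_0$.

Take $\varphi$ from Lemma \ref{collapse}. For $\xi\in[0,r)^m$, to be chosen below, put
\[
\kappa(v)=r\left\lfloor\frac{\varphi(v)+\xi}{r}\right\rfloor\in r\mathbb Z^m,\qquad v\in W,
\]
with integer parts taken in each coordinate. Then $|\kappa(v)-v|\le2r$. The nonempty level sets of $\kappa$ are called \emph{cells}, and they have diameter at most $3r$. Select the cells that contain an end of an inner edge. They are contained in $I_{j+1}$, so every edge that meets one of them is inner or marginal.

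Replace each selected cell by a single new vertex, placed at the common value of $\kappa$, and delete loops. Merge parallel inner edges into \emph{bundles}, adding their capacities. Replace each bundle by a shortest lattice path of the same capacity, through new vertices. In the same way, replace each remaining marginal edge that meets a selected cell by a lattice path with at most $5mr$ steps. This is possible because its ends are now at distance at most $4r+1$; if they have the same position, use two steps. The result is $N'$.

\emph{Step 2: the saving.} The edges in a bundle $B$ join different cells, so none is heavy. If $c(B)\ge2\max_{e\in B}c(e)$, then
\[
c(B)^\alpha=\sum_{e\in B}c(e)c(B)^{\alpha-1}\le(1-\theta)\sum_{e\in B}\omega(e).
\]
Otherwise $c(B)^\alpha$ is at most $2\varepsilon\mu_0/R$, and also at most $\sum_{e\in B}\omega(e)$. In both cases
\begin{equation}\label{concave}
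c(B)^\alpha\le(1-\theta)\sum_{e\in B}\omega(e)+\frac{2\theta\varepsilon\mu_0}{R}.
\end{equation}
The vertices replacing the selected cells lie at distinct points of $r\mathbb Z^m\cap3Q$, so there are at most $(3A)^m$ of them. By Lemma \ref{collapse}(3), the ends of a bundle differ by at most $r$ in each coordinate. Hence there are at most $(9A)^m$ bundles, each with at most $mr$ steps. The last term of (\ref{concave}) thus contributes at most $2m9^mA^{m-1}\varepsilon\theta\mu_0=\theta\mu_0/16$ to the cost. We obtain
\begin{equation}\label{newcost}
\M(N')\le\M(N)-\Phi+\Psi+\theta\mu_0/16,
\end{equation}
where
\[
\Psi=(1-\theta)\sum_{e=uv\text{ inner}}\omega(e)\|\kappa(u)-\kappa(v)\|_1
+5mr\sum_{\substack{e=uv\text{ marginal}\\ \kappa(u)\ne\kappa(v)}}\omega(e).
\]
Let $\xi$ be uniformly distributed. For each edge $uv$ with ends in $W$,
\[
\mathbb E\|\kappa(u)-\kappa(v)\|_1=\|\varphi(u)-\varphi(v)\|_1\le1+\theta/2.
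\]
In particular $\kappa(u)\ne\kappa(v)$ has probability at most $2/r$. By (\ref{shell}) and the choice of $A$, we can fix $\xi$ so that
\[
\Psi\le(1-\theta/2)\Phi+10m\,\mu(\Sigma)\le\Phi-\theta\mu_0/4+\theta\mu_0/16.
\]
With (\ref{newcost}), this proves the first inequality.

Call an inner or marginal edge \emph{cut} if its ends lie in different cells. Since $1-\theta\ge1/2$ and $\Psi\le\Phi$, we also have
\begin{equation}\label{cut}
\sum_{e\text{ cut}}\omega(e)\le2\Psi/r\le2D\mu_0/r.
\end{equation}

\emph{Step 3: recovering a tree for $N$.} By the minimality of $Q$, Lemma \ref{stretch} gives a tree $T$ whose vertices include all vertices of the selected cells. Let $T'$ be any tree for $N'$; discarded isolated vertices may be attached to it at no cost. For each selected cell $\Delta$, take a separate copy $T_\Delta$ of $T$, and identify the vertices of $\Delta$ with their copies in $T_\Delta$. Join one of them to the vertex of $T'$ that replaced $\Delta$, by an edge of length at most $2r$. This gives a tree containing all vertices of $N$.

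On each edge of $T'$, the load due to $N$ is at most the load due to $N'$. For the other edges we use the first inequality in (\ref{subadd}). An edge $e=uv$ of $N$ within one selected cell contributes $\omega(e)d_T(u,v)$. A cut edge contributes at most $2(28LR+2r)\omega(e)$, and the remaining edges contribute nothing. By Lemma \ref{stretch}, (\ref{cut}) and (\ref{constants}), the total is at most
\[
CL\gamma^{-1}\mu_0+CLA\mu_0\le CL\gamma^{-1}\mu_0.\qedhere
\]
\end{proof}

\subsection{The Bound and Its Dependence on $\alpha$}

\begin{proof}[Proof of Theorem \ref{tree}]
First let $N$ be a lattice network. As long as a diffuse cube exists, choose one of smallest side and apply Lemma \ref{bundle}. Each step satisfies
\[
\tau(N)-\tau(N')\le CL(\gamma\theta)^{-1}\big(\M(N)-\M(N')\big).
\]
Each step also lowers the cost by at least $\theta c_0^\alpha/8$, where $c_0$ is the least capacity of the initial network. So the process stops, at a network $N^*$ with no diffuse cube. If $N^*$ is not empty, apply Lemma \ref{stretch} to $Q=[0,R)^m$, with $R$ so large that $U$ contains every vertex. With (\ref{subadd}), this gives $\tau(N^*)\le CL\gamma^{-1}\M(N^*)$. Adding these inequalities and using (\ref{constants}), we get $\tau(N)\le C\theta^{-2m-2}\M(N)$.

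For a general network $N$, dilate by a large factor $t$, move each vertex to a nearest lattice point, and replace each edge by a shortest nontrivial lattice path. The resulting network $N_t$ has $\M(N_t)\le mt\,\M(N)+O(1)$ as $t\to\infty$. Attaching the unrounded vertices as leaves to a tree for $N_t$ shows that $t\,\tau(N)\le\tau(N_t)+O(1)$. Divide by $t$ and let $t\to\infty$.
\end{proof}

We now return to Euclidean lengths. The factor in Theorem \ref{tree} must blow up as $\alpha\to1$, by a version of the grid bound of Alon, Karp, Peleg and West \cite{AKPW}.

\begin{proposition}\label{grid}
For $m\ge2$ and each $\alpha\in[0,1)$, some network $N$ of positive cost in $\R^m$ satisfies $\tau(N)\ge\M(N)/(512(1-\alpha))$.
\end{proposition}

\begin{proof}
Let $J=\lceil1/(1-\alpha)\rceil$ and $n=2^J$. Let $N$ be the planar $n\times n$ grid with unit lengths and capacities, and let $T$ be a tree containing its vertices. For $s=2,4,\dots,n$, divide the vertices into $s\times s$ blocks.

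In one block, consider the subtrees of $T$ spanned by one row together with one column. Any two of them meet, so by the Helly property of subtrees they all contain a vertex $p$. If $p$ is outside the subtree spanned by some row, then it is in the subtree spanned by every column. Thus either every row or every column has an edge whose tree path passes through $p$. At least $s/2$ of these parallel lines are at distance at least $s/4$ from $p$.

Hence at least $n^2/(2s)$ edges $uv$ of $N$ have $d_T(u,v)\ge s/2$. Summing over $s$,
\[
\sum_fc_T(f)|f|=\sum_{uv}d_T(u,v)\ge\sum_s\frac s4\cdot\frac{n^2}{2s}=\frac{Jn^2}{8}.
\]
All loads, and also $\M(N)$, are at most $2n^2$. Therefore $\M(T;N)/\M(N)\ge(2n^2)^{\alpha-1}J/16\ge J/512$.
\end{proof}

\section{The Price Of Exchange}

\subsection{Trees and Exchange}

On a tree, spare capacity can be turned into fixed loads by sending some goods farther toward the root than they need to go.

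\begin{proposition}\label{updown}
Let $T$ be a tree with vertices in $X$, including the sources and consumers, and with capacities $c(f)\ge0$. Suppose that it carries every plan of a nonempty family $\Pi\subseteq Plan(\mathbf a,\mathbf b)$. Then there is an acyclic transport path $G$ with $\Pi\subseteq\mathcal K(G)$ and
\[
\M(G)\le2^{1-\alpha}\sum_fc(f)^\alpha|f|.
\]
\end{proposition}

\begin{proof}
Root $T$. Let $\hat v$ be the parent of a vertex $v$, and let $T_v$ consist of $v$ and its descendants. Put
\[
h(v)=\inf_{q\in\Pi}q(T_v\times T_v),\qquad t(v)=h(v)-\sum_{u:\,\hat u=v}h(u).
\]
The subtrees of the children of $v$ are disjoint, so $t(v)\ge0$. Also $\sum_{u\in T_v}t(u)=h(v)$, and $h=1$ at the root.

Take two copies $v^\uparrow,v^\downarrow$ of each vertex. The sources are the $x_i^\uparrow$ and the consumers are the $y_j^\downarrow$. Introduce the edges and weights
\[
w(v^\uparrow\to\hat v^\uparrow)=\mathbf a(T_v)-h(v),\qquad
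w(v^\uparrow\to v^\downarrow)=t(v),\qquad
w(\hat v^\downarrow\to v^\downarrow)=\mathbf b(T_v)-h(v),
\]
omitting edges of weight zero. This graph $G$ has no directed cycle, and the middle edges have length zero. The two weights over the tree edge $f=v\hat v$ are nonnegative, with sum
\[
\mathbf a(T_v)+\mathbf b(T_v)-2h(v)=\sup_{q\in\Pi}\big[q(T_v\times T_v^c)+q(T_v^c\times T_v)\big]\le c(f).
\]
The cost bound follows by concavity.

Fix $q\in\Pi$. Treating children before parents, choose for each $v$ a part $q^v$ of $q$ that has mass $t(v)$, is supported on $T_v\times T_v$, and has not been used before. This is possible because the earlier parts have used exactly $h(v)-t(v)$ of the mass of $q$ on $T_v\times T_v$, and that mass is at least $h(v)$. The parts have total mass one, so $\sum_vq^v=q$.

Send each part $q^v$ up to $v^\uparrow$, across to $v^\downarrow$, and down to its consumers. The edge $v^\uparrow\to v^\downarrow$ then carries $t(v)$. The edge $v^\uparrow\to\hat v^\uparrow$ carries all goods that start in $T_v$, except those that turn within $T_v$. Its load is therefore $\mathbf a(T_v)-h(v)$. The downward edges are treated in the same way. Thus (\ref{routes}) holds, which also proves that $G$ is a transport path.
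\end{proof}

Let $\Gamma=2C_m(1-\alpha)^{-2m-2}$, with $C_m$ as in Theorem \ref{tree}.

\begin{theorem}\label{main}
For every nonempty family $\Pi\subseteq Plan(\mathbf a,\mathbf b)$,
\[
\Cp(\Pi)\le\Ex(\Pi)\le\Gamma\,\Cp(\Pi).
\]
\end{theorem}

\begin{proof}
Let $N$ carry every plan in $\Pi$, and let $T$ be a tree containing its vertices. With capacities $c_T$, this tree carries the same plans. Nearest-point projection onto $X$ fixes the sources and consumers and lengthens no edge, so we may assume that $T$ lies in $X$. Proposition \ref{updown} gives $\Ex(\Pi)\le2\M(T;N)$. Take the infimum over $T$, apply Theorem \ref{tree}, and take the infimum over $N$.
\end{proof}

One may take for $\Pi$ all plans that a given network carries. The resulting transport path does not depend on preferences or prices, and it makes every reallocation among these plans free of charge.

\subsection{The Design Problem}

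Xia and Xu \cite{XX} propose to minimize $H_{\alpha,\sigma}(G)=\M(G)-\sigma\mathcal V(G)$ for a given $\sigma\ge0$. Let $\Omega^*(\bar q)$ be the class of acyclic transport paths compatible with $\bar q$. Write $\Cp(q)=\Cp(\{q\})$ for the cost of shipping a single plan in Gilbert's problem. Up to constant factors in the cost, the design problem in $\Omega^*(\bar q)$ reduces to the choice of one plan.

\begin{corollary}
For $\lambda>0$, put
\[
F(\lambda)=\inf_{q\in\mathcal U}\Big\{\lambda\big(\Cp(\bar q)+\Cp(q)\big)-\sigma\big(S(q)-S(\bar q)\big)\Big\}.
\]
Then
\[
F(1/2)\le\inf_{G\in\Omega^*(\bar q)}H_{\alpha,\sigma}(G)\le F(\Gamma).
\]
\end{corollary}

\begin{proof}
By (\ref{value}), the middle term is the infimum over $q\in\mathcal U$ of $\Ex(\{\bar q,q\})-\sigma(S(q)-S(\bar q))$. The number $\Cp(\{\bar q,q\})$ lies between the maximum and the sum of $\Cp(\bar q)$ and $\Cp(q)$. Now apply Theorem \ref{main}.
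\end{proof}

\subsection{Unique Routes and Exchange}

In Proposition \ref{updown}, a good may turn at several heights on its way to the same consumer. We now determine the cost of forbidding this. A \emph{permutation plan} has $k=\ell=n$ and is $1/n$ times a permutation matrix. It describes an allocation of $n$ equal indivisible goods.

\begin{theorem}\label{single}
Every nonempty family $\Pi$ of permutation plans satisfies
\[
\Ex^1(\Pi)\le\Gamma n^\alpha\Cp(\Pi).
\]
For every $n\ge2$ there are collinear sources and consumers and such a family with
\[
\Ex^1(\Pi)\ge\tfrac1{96}\,n^\alpha\Cp(\Pi).
\]
\end{theorem}

\begin{proof}
Take $N$ and $T$ as in the proof of Theorem \ref{main}, and delete the edges of $T$ that no plan in $\Pi$ crosses. Each remaining edge has load at least $1/n$, so their total length is at most $n^\alpha\M(T;N)$. In each component, collect all goods at a root along one copy of the component, and distribute them along a second copy. This is a single-route path compatible with every plan in $\Pi$. Its weights are at most one, so it costs at most $2n^\alpha\M(T;N)$. Theorem \ref{tree} gives the upper bound.

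For the lower bound, put $x_i=i$ and $y_i=i+\frac12$ on the first coordinate axis. Let $\Pi$ consist of the identity and all transpositions. The path through these points with capacity $3/n$ carries each of them, so $\Cp(\Pi)\le3n^{1-\alpha}$.

Let $G$ be single-route with $\Pi\subseteq\mathcal K(G)$. Comparing the identity with a transposition in (\ref{routes}) gives
\begin{equation}\label{swap}
g_{ii}+g_{jj}=g_{ij}+g_{ji},
\end{equation}
where each route stands for the indicator function of its edges. Thus $g_{ij}$ joins $x_i$ to $y_j$ within $g_{ii}\cup g_{jj}$, and so $g_{ii}$ and $g_{jj}$ meet. The projections of the routes $g_{ii}$ to the first axis are pairwise intersecting closed intervals. Hence they have a common point $z$.

Suppose that $z\ge(n+1)/2$; the other case is symmetric. For $1<s<(n+1)/2$, every $g_{ii}$ with $i<s$ crosses the hyperplane on which the first coordinate is $s$. For almost every such $s$, the edges crossing this hyperplane therefore have total weight at least $(s-1)/n$. By subadditivity,
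\[
\M(G)\ge\int_1^{(n+1)/2}\Big(\frac{s-1}{n}\Big)^\alpha ds\ge\frac{(n-1)^2}{8n}\ge\frac n{32}.\qedhere
\]
\end{proof}

For divisible goods, the loss caused by unique routes has no bound even in the smallest economy.

\begin{example}
Let $0<\alpha<1$ and $0<t\le1/4$. Place $x_1=0$, $y_1=t$, $y_2=1$ and $x_2=1+t$ on a line. Take $p_1=(2,1)$, $p_2=(1,2)$, $u_j(q_j)=p_j\cdot q_j$, and wealth $1-t$ for both consumers. Put
\[
\bar q=\begin{pmatrix}\frac12-t&t\\ t&\frac12-t\end{pmatrix},\qquad
q^*=\begin{pmatrix}\frac12&0\\0&\frac12\end{pmatrix}.
\]
Then $\bar q$ is an initial plan. The plan $q^*\in\mathcal U$ maximizes $S$ on $Plan(\mathbf a,\mathbf b)$, with gain $2t$. Apply Proposition \ref{updown} to the path $x_1y_1y_2x_2$ with capacities $\frac12,2t,\frac12$. It gives an acyclic system with the full exchange value $2t$ and cost at most $6t^\alpha$.

A single-route system with any positive exchange value is compatible with two different plans. Their difference gives (\ref{swap}) with $i=1$ and $j=2$. Every edge of $g_{12}$ then lies on $g_{11}$ or $g_{22}$, and has weight at least $\frac12-t$. Such a system costs at least $1/4$, however small $t$ is.
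\end{example}

To summarize, economies of scale keep the price of exchange bounded independently of the size of the economy, and for $\alpha>0$ this depends on allowing several routes. We do not claim that the exponent $2m+2$ is sharp. Proposition \ref{grid} shows that the factor for trees is at least of order $(1-\alpha)^{-1}$. We do not know whether the price of exchange itself stays bounded as $\alpha\to1$, or whether the constants can be made independent of $m$.

\end{document}
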